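\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Limits of Time-Scaled Extremum Seeking via Monitoring Functions: Divergence, Sharp Residual and a Redesign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the extremum seeking controller of Aminde, Oliveira and Hsu, which combines a monitoring function with a time-scaling factor $\mu$. It has been stated to converge globally, with residual $\mathcal O(\sqrt\mu)$, for stable linear dynamics of any relative degree. We analyze the noise-free loop with saturated reference, for unimodal maps with a nondegenerate maximum and regular growth, such as quadratic maps. For all-pole plants, the behavior depends on the relative degree modulo four. If it is $0$ or $3$, then for every tuning, all solutions starting at rest far from the maximizer diverge. For these plants and fixed gains, the best residual from a given nonoptimal rest state has exact order $\mu^2$. If it is $1$ or $2$, a small switching margin gives an arbitrarily small residual from every rest state. Finally, a margin proportional to the error, used with constant modulation, gives convergence from all initial states with residual of order $\mu^2$, for every stable plant with nonzero static gain and all small $\mu$.
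\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) steers a plant to the maximum of an unknown map using only measured values of that map. For dynamic plants, the classical designs inject a slow dither and achieve local \cite{KW} or semi-global \cite{TNM} practical convergence.

Relay designs need no dither. In \cite{AOH13}, the control direction is reversed whenever the error meets a decaying \emph{monitoring function}, which is restarted with a margin $r$ after each reversal. In \cite{OAH14,AOH}, the method is extended to stable linear dynamics of uncertain and arbitrary relative degree by slowing the controller by a factor $\mu$. Theorem~2 of \cite{AOH} states that, with $r=\mathcal O(\sqrt\mu)$, a vicinity of the maximizer is globally attractive and the output residual is $\mathcal O(\sqrt\mu)$. This is the best bound we know of for the scheme. Its proof appeals to singular perturbation results for other variable structure systems.

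The same square root appears in \cite{AOHm} for a periodic switching function. For that law, the recent paper \cite{AORH} notes that the earlier robustness analysis was incomplete and replaces it by explicit ultimate bounds. These are upper bounds, and they do not concern monitoring functions.

In this paper, we determine how far the two assertions of \cite[Theorem~2]{AOH} can be taken. The starting observation is that the monitoring function uses up its margin in a time inversely proportional to the error, even when the plant does not move. Far from the optimum, the relay is therefore faster than the plant, however small $\mu$ is. We derive the resulting drift for every relative degree $n^*\ge2$. For a saturated reference and the maps specified in Section~2, we obtain three results.
\begin{itemize}
\item The direction of the drift is set by at most two Markov parameters. For all-pole plants with $n^*\equiv0,3\pmod 4$, distant rest states diverge under every tuning. Thus the global assertion of \cite[Theorem~2]{AOH} is false (Theorem~\ref{T1}, Corollary~\ref{C1}).
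\item For these plants and fixed gains, the residual from a given nonoptimal rest state can be reduced to order $\mu^2$, and no margin does better. If the map has bounded slope and $\mu\ll r\ll1$, convergence from rest holds up to initial errors of exact order $r/\mu$ (Theorem~\ref{T3}).
\item With a margin proportional to the error, constant modulation and $\mu\ll r\ll 1$, convergence is global for every relative degree. We find the leading constant of the residual, which has order $\mu^2$ when $r$ is a large multiple of $\mu$ (Theorem~\ref{T2}).
\end{itemize}
The lower bounds concern this controller, not all possible extremum seekers.

Several ingredients have precedents. The response of a linear system to a square wave is the basis of Tsypkin's method \cite{Ts}. For sinusoidal ESC, the phase lag at the dither frequency is known to govern the adaptation \cite{K00} and to create spurious stationary solutions \cite{TJ}. Here the frequency is generated by the loop and grows without bound along the diverging solutions. Oscillations of order $\mu$ are familiar from chattering analysis \cite{Fr}. Consecutive switchings are also paired in \cite[Lemma~1]{AORH}. The proportional margin borrows the idea of scale-independent hysteresis \cite{HLM}.

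\section{Preliminaries and problem formulation}

Consider the time-scaled plant of \cite[Section~4]{AOH}, with $\mu\in(0,1]$:
\begin{equation}\label{plant}
\dot v=\mu u,\qquad \dot x=Ax+Bv,\qquad z=Cx,\qquad y=\Phi(z).
\end{equation}
Let $G(s)=C(sI-A)^{-1}B$ have relative degree $m\ge1$, so that the relative degree from $u$ to $z$ is $n^*=m+1$. The Markov parameters $g_i:=CA^{i-1}B$ vanish for $1\le i<m$. Let $p$ be the even number in $\{m,m+1\}$.

\medskip
\noindent\textbf{(A1)} (\emph{Linear dynamics}): $A$ is Hurwitz and $G(0)=1$.

\medskip
Any nonzero static gain reduces to this case by rescaling $v$ and $u$. We use an inner product norm for which $\langle w,Aw\rangle\le-4\alpha\|w\|^2$, with $\alpha>0$.

\medskip
\noindent\textbf{(A2)} (\emph{Cost function}): $\Phi\in C^3$ has its maximum $y^*$ at $z=0$, with $\Phi''(0)<0$, and $|\Phi'|$ is bounded away from zero outside each neighborhood of $0$.

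\medskip
Apart from the explicit smoothness and the choice of origin, this is the assumption on the map in \cite{AOH}.

The reference in \cite{AOH} is a ramp with a freely chosen initial value, saturated at an upper bound $Y>y^*$. \emph{Throughout, the reference is taken to be saturated from $t=0$.} The absolute tracking error is then
\[
E(z):=Y-\Phi(z)\ge E_*:=E(0)>0 .
\]
The controller is
\begin{equation}\label{ctrl}
u=\sigma_k\rho(z)\ \text{ on }[t_k,t_{k+1}),\qquad \rho(z)=a+bE(z),\qquad \sigma_{k+1}=-\sigma_k\in\{\pm1\},
\end{equation}
where $t_0=0$, and $t_{k+1}$ is the first instant after $t_k$ at which $E(z(t))$ meets
\begin{equation}\label{mon}
\varphi_k(t)=E_ke^{-\mu\lambda(t-t_k)}+r .
\end{equation}
A subscript $k$ on a signal or on a function of $z$ denotes its value at $t_k$, and $T_k:=t_{k+1}-t_k$. The design of \cite{AOH} has $a=k_m/\underline k_p+\delta$ and $b=\lambda/\underline k_p$. We allow any $a,\lambda,r>0$, any $b\ge0$ and either sign of $\sigma_0$.

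For the lower bounds we also assume:

\medskip
\noindent\textbf{(A3)} (\emph{Regular growth}): $E'/E\to0$ as $|z|\to\infty$, and $E|E''|/(1+E'^2)$ is bounded.

\medskip
Every polynomial satisfying (A2) satisfies (A3), and so does $\Phi=-\sqrt{1+z^2}$.

With $w:=(Ax+Bv)/\mu$, the plant becomes
\begin{equation}\label{w}
\dot w=Aw+Bu,\qquad \dot z=\mu Cw,\qquad z-v=\mu CA^{-1}w .
\end{equation}
Define the following functions of $z$:
\begin{equation}\label{defs}
\theta=\frac{r}{\mu\lambda E},\qquad \gamma=\frac{\rho E'}{\lambda E},\qquad \Gamma=1+|\gamma|,\qquad \varepsilon=\Gamma\theta,\qquad \beta=\frac{bE}{\rho}.
\end{equation}
For small $r/E$, $\theta$ approximates the time between switchings when the output is frozen.

A solution starts \emph{at rest} if $w(0)=0$, and \emph{near rest} if $\|w(0)\|\le\rho_0\min\{1,\theta_0\}$. Its \emph{residual} is
\[
R:=\limsup_{t\to\infty}\,(y^*-y(t)),
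\]
with $R=\infty$ if it is not defined for all $t\ge0$.

The positive constants $c,K$ and those in $\mathcal O(\cdot)$ may change from line to line. They may depend on $A,B,C,\Phi,Y,a,b,\lambda$ and on quantities fixed in a statement. They do not depend on $\mu$, $r$ or $k$, nor on the initial state unless it has been fixed.

\section{Fast switching of the monitoring function}

In this section, (A1)--(A3) hold and $b>0$. Then $\rho/E$ lies between two positive constants, so that
\begin{equation}\label{basic}
cr\le\mu\rho\theta\le Kr,\qquad \sup_z\varepsilon(z)\le Kr/\mu,\qquad \lim_{|z|\to\infty}\varepsilon(z)=0 .
\end{equation}

In the coordinate $Z=\Psi(z):=\int_0^z ds/\rho(s)$, one has
\[
\frac{d\ln E}{dZ}=\lambda\gamma,\qquad \frac{d\ln\rho}{dZ}=\lambda\beta\gamma,\qquad
\frac{d\gamma}{dZ}=\lambda(\beta-1)\gamma^2+\frac{\rho^2E''}{\lambda E}=\mathcal O(\Gamma^2).
\]
Hence $1/\Gamma$ is Lipschitz in $Z$, and the logarithms of $E,\rho,\theta,\beta,\Gamma$ have derivatives $\mathcal O(\Gamma)$. This gives the following slow variation property, for all small $h>0$.

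\medskip
\noindent\textbf{(SV)} If $z$ changes by at most $h\rho/\Gamma$, then $E,\rho,\theta,\beta,\Gamma$ change by factors $1+\mathcal O(h)$, and $\gamma$ changes by $\mathcal O(h\Gamma)$.

\subsection{Square-Wave Response}

For small $T>0$, let
\[
P(T)=-A^{-1}\tanh(AT/2)B,\qquad q_T(s)=e^{As}P(T)+\int_0^se^{As'}B\,ds' .
\]
Then $\dot q_T=Aq_T+B$ and $q_T(T)=-q_T(0)=-P(T)$. In the power series of $q_T(s)$, the coefficient of $A^iB$ is homogeneous of degree $i+1$ in $(s,T)$. Therefore, for $0\le s\le T$,
\begin{equation}\label{P}
P(T)=-\tfrac T2B+\mathcal O(T^3),\qquad P'(T)=-\tfrac12B+\mathcal O(T^2),\qquad Cq_T(s)=\mathcal O(T^m).
\end{equation}

Write $2\tanh(s/2)-s=\sum_{i=2,4,\dots}c_is^{i+1}$. Here $c_2=-1/12$ and $\sgn c_i=(-1)^{i/2}$. Integrating the equation of $q_T$ once and twice gives
\[
Q:=\int_0^Tq_T=-A^{-1}(2P+TB)=\sum_{i=2,4,\dots}c_iT^{i+1}A^{i-1}B,\qquad
\int_0^T\!\!\int_0^sq_T=A^{-1}Q+\tfrac T2Q .
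\]
Consequently,
\begin{equation}\label{J}
\int_0^TCq_T=c_pg_pT^{p+1}+\mathcal O(T^{p+2}),\qquad
\int_0^T\!\!\int_0^sCq_T=c_pg_{p-1}T^{p+1}+\mathcal O(T^{p+2}).
\end{equation}

\subsection{Drift Dynamics}

Define
\begin{equation}\label{kappa}
\kappa:=c_p\,(g_p-\mu\lambda\beta\,g_{p-1}),\qquad \nu:=-\kappa\gamma\rho\theta^p,\qquad S:=\Gamma\rho\theta^p .
\end{equation}
For even $m$, $\kappa$ is the nonzero constant $c_mg_m$. In general, $c_pg_p$ has the sign of $\lim_{\omega\to\infty}\omega^p\operatorname{Re}G(j\omega)$.

The next proposition shows that the mean velocity of $z$ is close to $\mu\nu$ when $\varepsilon$ is small. This velocity points away from the maximizer if $\kappa<0$.

\begin{proposition}\label{P1}
Consider the loop \eqref{plant}--\eqref{mon} under (A1)--(A3), with $b>0$. Fix $M\ge1$ and let $M'=M+2\|B\|$. There is $\varepsilon^*>0$ with the following property. If $\|w(0)\|\le M\rho_0\theta_0$ and $\varepsilon_0,\dots,\varepsilon_k\le\bar\varepsilon\le\varepsilon^*$, then:

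\textbf{(a)} $\|w_k\|\le M'\rho_k\theta_k$, both $T_k$ and $T_{k+1}$ equal $\theta_k(1+\mathcal O(\varepsilon_k))$, and $z(t)-z_k=\mathcal O(\mu\rho_k\theta_k^2)$ on $[t_k,t_{k+2}]$;

\textbf{(b)} with $\Lambda:=\rho_0\theta_0/S_0$,
\begin{equation}\label{drift}
\frac{z_{k+2}-z_k}{t_{k+2}-t_k}=\mu\nu_k+\mu S_k\,\mathcal O\big(\bar\varepsilon+\Lambda e^{-\alpha t_k}\big).
\end{equation}
\end{proposition}

\noindent\textbf{Proof:} In Steps 1--3, we assume that $\|w_k\|\le M'\rho_k\theta_k$ and that $\varepsilon_k$ is small. We write $\sigma=\sigma_k$, and functions without argument are evaluated at $z_k$. Note that $\theta\le\varepsilon$.

\smallskip
\textbf{Step 1: Switching instants.} Let $t_k\le t\le\min\{t_{k+2},t_k+3\theta\}$. While $|u|\le2\rho$, equation \eqref{w} gives $w=\mathcal O(\rho\theta)$ and $z-z_k=\mathcal O(\mu\rho\theta^2)$. Thus (SV) applies with $h=\mathcal O(\mu\varepsilon\theta)$, and $|u|\le2\rho$ persists.

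Since $r=\mu\lambda\theta E$, it follows that $E(z)-E=\mathcal O(\varepsilon r)$. At $t=t_k+s$, we obtain
\[
\varphi_k(t)-E(z(t))=r\big(1-s/\theta+\mathcal O(\varepsilon)\big).
\]
Hence $T_k=\theta(1+\mathcal O(\varepsilon))$. The same argument applies to $T_{k+1}$.

\smallskip
\textbf{Step 2: One interval.} Let
\[
\xi_k:=w_k-\sigma_k\rho_kP(T_k),\qquad X:=\|\xi_k\|+S .
\]
As $p\ge2$, we have $S\le\varepsilon\rho\theta$ and $X=\mathcal O(\rho\theta)$. For $0\le s\le T_k$,
\begin{equation}\label{voc}
\begin{aligned}
w(t_k+s)&=\sigma\rho\,q_{T_k}(s)+e^{As}\xi_k+\eta(s),\\
\eta(s)&:=\sigma\int_0^se^{A(s-s')}B\,\big[\rho(z(t_k+s'))-\rho\big]\,ds' .
\end{aligned}
\end{equation}
Let $W$ be the maximum of $|Cw|$ on this interval. From
\begin{equation}\label{rhodot}
\tfrac{d}{dt}\rho(z)=\mu\lambda\beta(z)\gamma(z)\,Cw
\end{equation}
we get $\rho(z)-\rho=\mathcal O(\varepsilon W)$ and $\eta=\mathcal O(\varepsilon\theta W)$. Then \eqref{P} and \eqref{voc} give $W=\mathcal O(\rho\theta^m+\|\xi_k\|)$. Since $m+1\ge p$, this implies $\varepsilon W=\mathcal O(X)$, and so
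\begin{equation}\label{Cw}
Cw(t_k+s)=\sigma\rho\,Cq_{T_k}(s)+C\xi_k+\mathcal O(\theta X).
\end{equation}

Put $d_k:=(z_{k+1}-z_k)/\mu$ and $J:=c_pg_p\rho\theta^{p+1}$. Integrate \eqref{Cw}, using \eqref{J} and $\varepsilon\rho\theta^{p+1}=\theta^2S$:
\begin{equation}\label{dk}
d_k=\sigma J+T_kC\xi_k+\mathcal O(\theta^2X)=\mathcal O(\theta X).
\end{equation}

Next, insert \eqref{Cw} in \eqref{rhodot}. By (SV), $\beta(z)\gamma(z)=\beta\gamma+\mathcal O(\varepsilon^2)$. Hence
\[
\rho(z(t_k+s))-\rho=\mu\lambda\beta\gamma\sigma\rho\int_0^sCq_{T_k}+\mathcal O(\varepsilon X).
\]
The left side is $\mathcal O(X)$, so replacing the exponential in $\eta$ by $I$ costs $\mathcal O(\theta^2X)$. By \eqref{J},
\begin{equation}\label{eta}
\eta(T_k)=\mu\lambda\beta\,c_pg_{p-1}\,\gamma\rho\theta^{p+1}B+\mathcal O(\varepsilon\theta X).
\end{equation}

\smallskip
\textbf{Step 3: Two consecutive intervals.} Let $D:=\rho\,(T_{k+1}-T_k)$. From \eqref{voc},
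\[
\xi_{k+1}=e^{AT_k}\xi_k+\eta(T_k)+\sigma\big[\rho_{k+1}P(T_{k+1})-\rho P(T_k)\big].
\]
Also $\rho_{k+1}-\rho=\mathcal O(\Gamma|d_k|)=\mathcal O(\varepsilon X)$. By \eqref{P},
\begin{equation}\label{xi1}
\xi_{k+1}=e^{AT_k}\xi_k+\eta(T_k)-\tfrac12\sigma DB+\mathcal O(\varepsilon\theta X+\theta^2|D|).
\end{equation}
In particular, $\xi_{k+1}-\xi_k=\mathcal O(\theta X+|D|)$. Since $\xi_k=\mathcal O(\rho\theta)$,
\[
T_{k+1}C\xi_{k+1}-T_kC\xi_k=T_{k+1}C(\xi_{k+1}-\xi_k)+(D/\rho)C\xi_k=\mathcal O(\theta^2X+\theta|D|).
\]
Applying \eqref{dk} to the next interval therefore yields
\begin{equation}\label{dk1}
d_{k+1}=-\sigma J+T_kC\xi_k+\mathcal O(\theta^2X+\theta|D|).
\end{equation}

The switching rule reads $\mu\lambda T_k=\ln E_k-\ln(E_{k+1}-r)$. Thus
\[
\mu\lambda(T_{k+1}-T_k)=\ln\frac{E_{k+1}}{E_k}-\ln\frac{E_{k+2}-r}{E_{k+1}-r}.
\]
Use the mean value theorem, (SV) and $r/E=\mathcal O(\theta)$, and then \eqref{dk} and \eqref{dk1}:
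\[
D=(\gamma+\mathcal O(\varepsilon))\,d_k-(\gamma+\mathcal O(\varepsilon))\,d_{k+1}
=2\sigma\gamma J+\mathcal O(\varepsilon\theta X+\varepsilon|D|).
\]
As $\gamma J=\mathcal O(\theta S)$, we conclude that $D=\mathcal O(\theta X)$ and $D=2\sigma\gamma J+\mathcal O(\varepsilon\theta X)$. Substituting this and \eqref{eta} in \eqref{xi1}, and adding \eqref{dk} to \eqref{dk1}, we arrive at
\begin{align}
\xi_{k+1}&=\xi_k+\theta(A\xi_k+B\nu)+\mathcal O(\varepsilon\theta X),\label{rec}\\
\frac{z_{k+2}-z_k}{t_{k+2}-t_k}&=\mu\,\big[C\xi_k+\mathcal O(\varepsilon X)\big].\label{vel}
\end{align}

\smallskip
\textbf{Step 4: Iteration.} For small $\theta$, $\|I+\theta A\|\le1-3\alpha\theta$. By \eqref{rec} and (SV), the ratio $N_k:=\|\xi_k\|/(\rho_k\theta_k)$ satisfies
\[
N_{k+1}\le(1-2\alpha\theta_k)N_k+K\varepsilon_k\theta_k .
\]
For small $\varepsilon^*$, the initial bound $N_0\le M+\|B\|$ is thus preserved. It implies $\|w_{k+1}\|\le M'\rho_{k+1}\theta_{k+1}$, and (a) follows by induction.

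Now let $\zeta_k:=(\xi_k+A^{-1}B\nu_k)/S_k$. In one step, $S$ changes by a factor $1+\mathcal O(\varepsilon_k\theta_k)$, and the bounded quantity $\nu/S=-\kappa\gamma/\Gamma$ changes by $\mathcal O(\varepsilon_k\theta_k)$. Hence \eqref{rec} gives
\[
\zeta_{k+1}=(I+\theta_kA)\zeta_k+\mathcal O\big(\varepsilon_k\theta_k(1+\|\zeta_k\|)\big),
\]
so that $\|\zeta_{k+1}\|\le(1-2\alpha\theta_k)\|\zeta_k\|+K\bar\varepsilon\theta_k$. Since $T_k\le2\theta_k$ and $\zeta_0=\mathcal O(\Lambda)$, we obtain $\zeta_k=\mathcal O(\bar\varepsilon+\Lambda e^{-\alpha t_k})$.

Finally, $G(0)=1$ gives $C\xi_k=\nu_k+S_kC\zeta_k$. Together with \eqref{vel}, this proves (b). \hfill$\square$

\subsection{Divergence and Convergence Results}

\begin{theorem}\label{T1}
Consider the loop \eqref{plant}--\eqref{mon} under (A1)--(A3), with $b>0$. Fix $\Delta,\kappa^*>0$. There are $\hat\varepsilon,c,K>0$ such that every solution starting near rest has the following properties.

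\textbf{(i)} Suppose $\kappa\le-\kappa^*$ on $\mathbb R$. If $|z_0|\ge\Delta$ and $\varepsilon(sz_0)\le\hat\varepsilon$ for all $s\ge1$, then $|z(t)|\ge\Delta/2$ for all $t\ge0$, and $y(t)\to-\infty$. Whatever $\mu$ and $r$ are, this happens for all sufficiently large $|z_0|$.

\textbf{(ii)} Suppose $\kappa\ge\kappa^*$ on $\mathbb R$. If $r\le c\mu$, then $R\le K(r/\mu)^2$, for every $z_0$.

\textbf{(iii)} Regardless of the sign of $\kappa$, if $\varepsilon_0\le\hat\varepsilon$, then $E(z(t))\ge E_0/2$ for $0\le t\le c/(\mu\Gamma_0^2\theta_0^p)$.
\end{theorem}

\noindent\textbf{Proof:} We apply Proposition~\ref{P1} with $M=1$. If it applies for all $k$, then $t_k\to\infty$, because $E_k\le E_0+kr$ gives $\sum\theta_k=\infty$. Also, $t_{k+2}-t_k\le1$ for small $\bar\varepsilon$, so that
\begin{equation}\label{sum}
\sum_{k\ \mathrm{even}}(t_{k+2}-t_k)e^{-\alpha t_k}\le e^{\alpha}/\alpha .
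\end{equation}

\textbf{(i) Divergence.} By symmetry, let $z_0>0$. Set $L=\rho_0/\Gamma_0$ and $U=[z_0-hL,\infty)$. By (SV) and $E_0\ge E(\Delta)>E(\Delta/2)$, we can fix $h$ so small that $U\subset[\Delta/2,\infty)$, and that $\varepsilon\le2\hat\varepsilon$ and $\theta\le2\theta_0$ on $U$.

On $U$, (A2) gives $\gamma\ge c\Gamma$, hence $\nu\ge cS$. By \eqref{basic} and $S=\varepsilon\rho\theta^{p-1}$, we also have $S\Lambda\le K\hat\varepsilon L$ and $\rho\theta^2\le K\hat\varepsilon L$ on $U$. For small $\hat\varepsilon$, as long as $z_0,\dots,z_k\in U$, equation \eqref{drift} yields
\begin{equation}\label{away}
z_{k+2}-z_k\ge\mu(t_{k+2}-t_k)\big(cS_k-K\hat\varepsilon Le^{-\alpha t_k}\big).
\end{equation}
Summing over even indices, \eqref{sum} and Proposition~\ref{P1}(a) give $z(t)\ge z_0-K\hat\varepsilon L$. Choose $K\hat\varepsilon<h$. By induction, the solution never leaves $U$.

By \eqref{away}, the sequence $z_{2k}$ is nondecreasing up to a summable error. If it were bounded, $S_{2k}$ would be bounded away from zero, and \eqref{away} would contradict $t_k\to\infty$. Hence $z(t)\to\infty$ and $y(t)\to-\infty$. The last assertion of (i) follows from \eqref{basic}.

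\textbf{(ii) Convergence.} By \eqref{basic}, Proposition~\ref{P1} applies for all $k$, with $\bar\varepsilon=Kr/\mu$. For large $k$, the error in \eqref{drift} is $\mu S_k\mathcal O(\bar\varepsilon)$. By (A2), $\gamma\sgn(z)/\Gamma\ge c\min\{1,|z|\}$.

Thus, whenever $|z_k|$ exceeds a suitable multiple of $\bar\varepsilon$, the mean velocity \eqref{drift} points toward $0$ and has size at least $\mu\bar\varepsilon S_k$. On each $[t_k,t_{k+2}]$, the variable $z$ moves by $\mathcal O(r\theta_k)=\mathcal O(\bar\varepsilon)$. As $S$ is bounded away from zero on bounded sets, $\limsup|z|=\mathcal O(\bar\varepsilon)$. This proves (ii).

\textbf{(iii) Slow motion.} Fix $h$ so that $E,\rho,\theta,\Gamma$ stay within a factor $2$ of their initial values for $|z-z_0|\le hL$. While the switching points lie in this interval, Proposition~\ref{P1} and \eqref{sum} give
\[
|z(t)-z_0|\le K(\mu S_0t+\rho_0\theta_0)=KL\,(\mu\Gamma_0^2\theta_0^p\,t+\varepsilon_0).
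\]
For small $c$ and $\hat\varepsilon$, this is less than $hL/2$ on the stated time interval. \hfill$\square$

\begin{corollary}\label{C1}
Let $G(s)=\pi_0/(s^m+\pi_{m-1}s^{m-1}+\dots+\pi_0)$, let (A1)--(A3) hold, and fix any $a,b,\lambda>0$ and $\mu\in(0,1]$ in \eqref{plant}--\eqref{mon}.

\textbf{(a)} If $n^*\equiv0,3\pmod4$, then for every $r>0$, all solutions starting near rest with $|z_0|$ large enough satisfy $y(t)\to-\infty$.

\textbf{(b)} If $n^*\equiv1,2\pmod4$, then $R\to0$ as $r\to0$, uniformly over all solutions starting near rest.
\end{corollary}

\noindent\textbf{Proof:} Stability gives $g_m=\pi_0>0$ and $g_{m+1}=-\pi_0\pi_{m-1}<0$. Hence $\kappa=c_m\pi_0$ for even $m$, and $\kappa=-c_{m+1}\pi_0(\pi_{m-1}+\mu\lambda\beta)$ for odd $m$. So $\kappa$ has the sign of $c_pg_p$, and $|\kappa|\ge|c_pg_p|>0$. This sign is negative exactly when $m\equiv2,3\pmod4$. Now apply Theorem~\ref{T1}. \hfill$\square$

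\begin{remark}[Relation to the Earlier Statements]
Corollary~\ref{C1}(a) holds for every tuning, including those in which $\underline k_p$, $k_m$ and $\lambda$ depend on $\mu$. Together with Theorem~\ref{T1}(i), it contradicts the attractiveness and boundedness asserted in \cite[Theorem~2]{AOH}, and the end of switching asserted in \cite[Proposition~2]{AOH}. It does not concern the relative degree one theory of that paper. The motor model used in its experiments has $n^*=2$, which is the favorable case.
\end{remark}

\section{Attainable accuracy for arbitrary relative degrees}

\subsection{Monitoring Function Redesign}

The fast switching occurs because $r/E$ vanishes as the error grows. This suggests replacing \eqref{mon} by
\begin{equation}\label{rel}
\varphi_k(t)=E_k\big(e^{-\mu\lambda(t-t_k)}+r\big).
\end{equation}
We treat \eqref{mon} and \eqref{rel} together, under the following assumption.

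\medskip
\noindent\textbf{(A4)} (\emph{Bounded loop gain}): $\gamma$ is bounded.

\medskip
For $b>0$, this means that $\Phi'$ is bounded. For constant modulation, $b=0$, it means $|\Phi'|\le KE$, which holds for every map satisfying (A3).

Let $Z=\Psi(z)$, $V=\Psi(v)$ and $f(Z):=\ln E(z)$. Under (A4), both $\rho'=\lambda\beta\gamma$ and $f'=\lambda\gamma$ are bounded, and $\Psi$ maps $\mathbb R$ onto $\mathbb R$. Moreover, $f'(0)=0<f''(0)$.

\begin{proposition}\label{P2}
Consider \eqref{plant}--\eqref{ctrl} with \eqref{mon} or \eqref{rel}, under (A1), (A2) and (A4). For small $\mu$, every solution exists on $[0,\infty)$ and switches infinitely often, with $t_k\to\infty$. After a finite time, which is zero for solutions starting near rest,
\begin{equation}\label{ZV}
\|w\|\le K\rho(v),\qquad Z-V=\mathcal O(\mu),\qquad
\dot V=\mu\sigma_k\big[1+\mathcal O(\mu\min\{1,|V|+\mu\})\big].
\end{equation}
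If $b=0$, then $\dot V=\mu\sigma_k$ exactly.
\end{proposition}

\noindent\textbf{Proof:} Since $\rho$ grows at most linearly, there is no finite escape. The margin is at least $r\min\{1,E_*\}$, so the switchings do not accumulate.

Let $M=\max\{2,\|B\|/\alpha\}$ and $F=\|w\|-M\rho(v)$. By \eqref{w}, $\rho(z)\le\rho(v)+K\mu\|w\|$. For small $\mu$, almost everywhere,
\[
\dot F\le-4\alpha\|w\|+(\|B\|+K\mu)\rho(z)\le-3\alpha\|w\|+2\alpha M\rho(v)\le-3\alpha F-\alpha Ma .
\]
Thus $F\le0$ from some finite time on. Near rest, $\|w(0)\|\le2\rho(v(0))$, and this time is zero.

Once $F\le0$, we have $z-v=\mathcal O(\mu\rho(v))$. As $\rho'$ is bounded, this gives $Z-V=\mathcal O(\mu)$. Next, $\dot V=\mu\sigma_k\rho(z)/\rho(v)$ and $|d\ln\rho/dZ|=|\beta f'|\le K\min\{1,|Z|\}$, which proves the assertions on $\dot V$.

Finally, if the switching stopped, then $|Z|$ and $E$ would tend to infinity while $E$ stayed below a bounded monitoring function. This is impossible. \hfill$\square$

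\subsection{Global Convergence Result}

\begin{theorem}\label{T2}
Consider \eqref{plant}--\eqref{ctrl} under (A1), (A2) and (A4). There are $N\ge1$ and $c>0$ such that the following holds whenever $N\mu\le r\le c$.

\textbf{(i)} With the monitoring function \eqref{rel}, the solution from every initial state is bounded, and
\begin{equation}\label{res}
R=\tfrac18|\Phi''(0)|\,\rho(0)^2\,\tau^2\,\big(1+\mathcal O(r+\mu/r)\big),
\end{equation}
where $\tau=r/\lambda$.

\textbf{(ii)} With the monitoring function \eqref{mon}, every solution starting near rest with $E_0\le cr/\mu$ is bounded, satisfies $E(z(t))\le4E_0$, and obeys \eqref{res} with $\tau=r/(\lambda E_*)$.
\end{theorem}

\noindent\textbf{Proof:} In case (i), restart time at a switching instant after which \eqref{ZV} holds. Put $\ell_k=\mu T_k$ and $f_k=f(Z_k)$. Let $\varrho_k=r$ in case (i) and $\varrho_k=r/E_k$ in case (ii). Then $\varrho_k=\mathcal O(r)$, and the switching rule is
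\begin{equation}\label{sw}
e^{f_{k+1}-f_k}=e^{-\lambda\ell_k}+\varrho_k .
\end{equation}

Let $\mathcal L(s)=\ln(e^s-r)$, so that $\mathcal L'\ge1$. Then $\lambda\ell_k=-\mathcal L(f_{k+1}-f_k)$ in case (i), and $\lambda\ell_k=f_k-\mathcal L(f_{k+1})$ in case (ii). In both cases, the mean value theorem gives
\begin{equation}\label{pair}
\lambda(\ell_k-\ell_{k+1})=\chi_k(f_k-f_{k+1})+\chi_k'(f_{k+2}-f_{k+1}),\qquad \chi_k,\chi_k'\ge1 .
\end{equation}
If $\ell_k,\ell_{k+1}=\mathcal O(r)$, then $\chi_k,\chi_k'=1+\mathcal O(r)$.

\smallskip
\textbf{Step 1: Length of the intervals.} Suppose that
\begin{equation}\label{margin}
\varrho_k\ge N\mu .
\end{equation}
This always holds in case (i). For case (ii), it is verified in Step 3.

By \eqref{ZV}, $f_{k+1}-f_k=\mathcal O(\ell_k+\mu)$. If $\ell_k\le1$, then \eqref{sw} gives $\varrho_k\le K(\ell_k+\mu)$. Hence, by taking $N$ large, we can make $\ell_k/\mu$ exceed any prescribed constant. Using \eqref{ZV} again, we fix $N$ so that
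\begin{equation}\label{mono}
\ell_k/2\le\sigma_k(Z_{k+1}-Z_k)\le2\ell_k,\qquad \ell_k\ge\max\{\mu,\,4\sup|Z-V|\}.
\end{equation}

Choose $Z^\circ>0$ such that $|f'|\le\lambda/4$ on $[-2Z^\circ,2Z^\circ]$. There is $K_1\ge1$ such that, for small $r$,
\begin{equation}\label{short}
|Z_k|\le Z^\circ\quad\Longrightarrow\quad\ell_k\le K_1r .
\end{equation}
Indeed, suppose that no switching has occurred up to $s:=\mu(t-t_k)=K_1r$. Then $|Z-Z_k|\le2s+K\mu\le Z^\circ$, and
\[
e^{f(Z)-f_k}-e^{-\lambda s}\ge e^{-\lambda s/2-K\mu}-e^{-\lambda s}\ge\lambda s/4-K\mu .
\]
For large $K_1$, this exceeds $\varrho_k$, which contradicts the switching rule.

\smallskip
\textbf{Step 2: Descent.} Call $k$ \emph{inward} if $\sigma_kZ_k\le0$. By \eqref{mono}, an index that is not inward is followed by an inward one. Let $k$ be inward, with \eqref{margin} valid at $k$ and $k+1$. Let $k'\le k+2$ be the next inward index, and set $H_k=f(V_k)$.

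If $|Z_k|<4K_1r$, then \eqref{mono} and \eqref{short} give
\begin{equation}\label{near}
H_{k'}\le f(0)+K_2r^2
\end{equation}
for a constant $K_2$.

Otherwise, we claim that $H_{k'}<H_k$, and that for fixed $\mu,r$ the decrement is bounded away from zero on bounded sets. By symmetry, let $Z_k\ge4K_1r$ and $\sigma_k=-1$. There are two cases.

\textbf{Case (a): $Z_{k+1}\le0$.} Then $k'=k+1$ and $\ell_k\ge Z_k/2>K_1r$. By \eqref{short}, $Z_k>Z^\circ$, so $\ell_k>Z^\circ/2$. For small $r$, \eqref{sw} gives $f_{k+1}\le f_k-\lambda Z^\circ/4$. Since $H_i-f_i=\mathcal O(\mu)$, the claim follows.

\textbf{Case (b): $Z_{k+1}>0$.} Then $k'=k+2$, and both $f_k$ and $f_{k+2}$ exceed $f_{k+1}$. By \eqref{pair},
\[
\ell_k-\ell_{k+1}\ge(f_k-f_{k+1})/\lambda>0 .
\]
If $b=0$, then $V_k-V_{k+2}=\ell_k-\ell_{k+1}$.

Suppose $b>0$. We have $\ell_{k+1}<\ell_k\le2Z_k$, so $|V|+\mu=\mathcal O(Z_k)$ on both intervals. By \eqref{ZV},
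\[
V_k-V_{k+2}=\ell_k-\ell_{k+1}+\mathcal O(\mu\ell_k\min\{1,Z_k\}).
\]
By (A2), $f'(Z)\ge bE'(z)\ge c\min\{1,Z\}$ for $Z>0$. Integrating over the upper half of $[Z_{k+1},Z_k]$ gives $f_k-f_{k+1}\ge c\,\ell_k\min\{1,Z_k\}$. This dominates the error term for small $\mu$.

Thus, for every $b\ge0$,
\[
V_k-V_{k+2}\ge(f_k-f_{k+1})/(2\lambda).
\]
By \eqref{mono}, $V_{k+2}>0$ and $Z_k-Z_{k+1}\ge\mu/2$. As $f$ is continuous and strictly increasing on $[0,\infty)$, the claim follows by compactness.

\smallskip
\textbf{Step 3: Attractiveness.} The first inward index is $0$ or $1$. By Step 2, at later inward indices $H$ never exceeds the larger of its first value and $f(0)+K_2r^2$.

In case (ii), we also have $E_{k+1}\le E_k+r$. For small $r$, this gives $E_k\le2E_0$ at each inward index and $E_{k+1}\le3E_0$ at the index after it. With the constant $c$ of the statement at most $1/(3N)$, condition \eqref{margin} follows by induction. Since $V$ is monotone between switchings, \eqref{ZV} then gives $E(z(t))\le4E_0$.

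In both cases, $V$ is bounded, and so is the whole state by \eqref{ZV}. The decrements of Step 2 cannot go on forever without \eqref{near} occurring. From then on, $H\le f(0)+K_2r^2$ at all inward indices. With \eqref{short}, we conclude that eventually $Z$, $V$ and $\ell_k$ are all $\mathcal O(r)$.

\smallskip
\textbf{Step 4: Size of the oscillation.} For large $k$, we have $f_k=f(0)+\mathcal O(r^2)$. Then \eqref{sw} gives $\ell_k=\tau+\mathcal O(r^2)$. Let $\bar V_k=(V_k+V_{k+1})/2$. By \eqref{ZV},
\[
\bar V_{k+1}-\bar V_k=\tfrac12\sigma_k(\ell_k-\ell_{k+1})+\mathcal O(\mu r^2).
\]
Since $f'(Z)=f''(0)Z+\mathcal O(Z^2)$, \eqref{mono} gives
\[
f_{k+1}-f_k=\sigma_kf''(0)\,|Z_{k+1}-Z_k|\,\big(\bar V_k+\mathcal O(\mu+r^2)\big).
\]
Substituting in \eqref{pair}, we obtain
\[
\bar V_{k+1}-\bar V_k=-s_k\bar V_k-s_k'\bar V_{k+1}+\mathcal O\big(r(\mu+r^2)\big),\qquad s_k,s_k'\in[cr,Kr].
\]
Hence $|\bar V_{k+1}|\le(1-cr)|\bar V_k|+Kr(\mu+r^2)$, and $\limsup|\bar V_k|=\mathcal O(\mu+r^2)$. It follows that
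\[
\limsup_{t\to\infty}|Z|=\tau/2+\mathcal O(\mu+r^2).
\]
Finally, $y^*-y=\frac12|\Phi''(0)|\rho(0)^2Z^2+\mathcal O(|Z|^3)$, which proves \eqref{res}. \hfill$\square$

\begin{remark}[A Fixed Initial Point]\label{trunc}
If $z_0$ is fixed, part (ii) holds without (A4), with constants depending on $z_0$. To see this, modify $\Phi$ outside $\{E\le5E_0\}$ so that (A2) persists and $\Phi'$ is bounded. The solution of the modified loop stays in $\{E\le4E_0\}$, so it also solves the original loop.
\end{remark}

\subsection{Optimality Result}

A margin of order at least $\mu$ keeps the relay in one position long enough to move the plant. The next proposition makes this precise.

\begin{proposition}\label{P3}
Consider \eqref{plant}--\eqref{ctrl} with \eqref{mon} or \eqref{rel}, under (A1) and (A2). Fix $c_*>0$. There is $c>0$ such that, if $r\ge c_*\mu$, every solution has $R\ge c\mu^2$.
\end{proposition}

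\noindent\textbf{Proof:} Suppose $|z(t)|\le h\mu$ for all large $t$, with $h$ small. Then $E=E_*+\mathcal O(h^2\mu^2)$. On late switching intervals,
\[
c_*\mu\min\{1,E_*\}\le E_{k+1}-E_ke^{-\mu\lambda T_k}\le K(h^2\mu^2+\mu T_k).
\]
So $T_k\ge T^\circ$, for a constant $T^\circ>0$ independent of small $h$. Whether or not the switching stops, there is thus an interval of length $T^\circ$ on which $|z|\le h\mu$ and $u=\sigma\rho(0)+\mathcal O(h^2)$, with a constant sign $\sigma$.

Write $G=G_1/G_2$ with $G_2(s)=\det(sI-A)$, so that $G_1(0)\ne0$. By \eqref{w}, in the sense of distributions,
\[
G_2(d/dt)\,\dot z=\mu\,G_1(d/dt)\,u .
\]
Test this identity against a translate of a fixed smooth function with integral $1$ and support in the interval. After integration by parts, the left side is $\mathcal O(h\mu)$. The right side is $\mu\,[\sigma\rho(0)G_1(0)+\mathcal O(h^2)]$.

This is impossible if $h$ is a sufficiently small constant. Hence $\limsup|z|\ge h\mu$, and (A2) gives the result. \hfill$\square$

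\begin{theorem}\label{T3}
Consider the original loop \eqref{plant}--\eqref{mon} under (A1)--(A3), with fixed $a,b,\lambda>0$. Assume $\lim_{\omega\to\infty}\omega^p\operatorname{Re}G(j\omega)<0$, as holds for all-pole plants with $n^*\equiv0,3\pmod4$.

\textbf{(i)} Fix $z_0\ne0$. For all small $\mu$, the solution starting at rest at $z_0$ satisfies
\[
c\mu^2\le\inf_{r>0}R\le K\mu^2 .
\]

\textbf{(ii)} Suppose also that $\Phi'$ is bounded, and let $N\mu\le r\le c$, with $N$ as in Theorem~\ref{T2}. A solution starting near rest obeys \eqref{res}, with $\tau=r/(\lambda E_*)$, if $E_0\le cr/\mu$. It satisfies $y(t)\to-\infty$ if $E_0\ge Kr/\mu$.
\end{theorem}

\noindent\textbf{Proof:} For small $\mu$, \eqref{kappa} gives $\kappa\le c_pg_p/2<0$.

\textbf{(i)} By \eqref{basic} and Theorem~\ref{T1}(i) with $\Delta=|z_0|$, there is $c_*>0$ such that $R=\infty$ whenever $r\le c_*\mu$. For $r\ge c_*\mu$, Proposition~\ref{P3} gives $R\ge c\mu^2$. For the upper bound, take $r$ to be a large fixed multiple of $\mu$ and use Remark~\ref{trunc}.

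\textbf{(ii)} The first assertion is Theorem~\ref{T2}(ii). Since $\Gamma$ is now bounded, $\varepsilon(sz_0)=\mathcal O(r/(\mu E_0))$ for all $s\ge1$. For large $K$, the condition $E_0\ge Kr/\mu$ therefore implies both $|z_0|\ge1$ and $\varepsilon(sz_0)\le\hat\varepsilon$. Theorem~\ref{T1}(i) applies with $\Delta=1$. \hfill$\square$

\begin{remark}[Tuning Rules]
In the setting of Theorem~\ref{T3}(ii), a margin $r$ of order $\sqrt\mu$ gives a residual of order $\mu$. It handles initial errors up to order $\mu^{-1/2}$, and no larger order. Lowering $r$ to a large multiple of $\mu$ gives the optimal residual order, but then only a bounded range of rest states converges. The monitoring function \eqref{rel} removes this trade-off.
\end{remark}

\subsection{Illustrative example}

Let $G(s)=1/(s+1)^2$, $\Phi(z)=-z^2$ and $Y=1$. Then $n^*=3$, $p=2$ and $\kappa=-1/12$. For any $a,b,\lambda,r>0$ and $\mu\in(0,1]$, a solution of \eqref{plant}--\eqref{mon} starting at rest at a large $z_0$ diverges.

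Along this solution, $\varepsilon_k\to0$. We may thus apply Proposition~\ref{P1} from arbitrarily late switching instants, with $M'$ in place of $M$. The mean velocity is asymptotic to
\[
\mu\nu=\frac{r^2z\rho^2}{6\mu\lambda^3E^3}\sim\frac{b^2r^2}{6\mu\lambda^3z},
\qquad\text{and hence}\qquad
\lim_{t\to\infty}\frac{y(t)}{t}=-\frac{b^2r^2}{3\mu\lambda^3}.
\]
With $r=\sqrt\mu$, the output falls at the asymptotic rate $b^2/(3\lambda^3)$, which the time-scaling does not reduce.

With the same plant and map, take instead $b=0$ and the monitoring function \eqref{rel}, with $N\mu\le r\le c$. By Theorem~\ref{T2}(i), every solution is bounded and has residual
\[
R=\frac{a^2r^2}{4\lambda^2}\,\big(1+\mathcal O(r+\mu/r)\big).
\]

\section{Conclusions}

Time-scaling does not make the monitoring function scheme insensitive to the relative degree. Large errors produce fast switching, and the high-frequency response then decides the direction of motion. Under (A1)--(A3), all-pole plants of relative degree $0$ or $3$ modulo four have diverging solutions for every tuning of the original design. For fixed gains, their best residual from a nonoptimal rest state has order $\mu^2$. A proportional margin with constant modulation attains this order globally, for every relative degree.

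The analysis assumes a saturated reference and exact measurements. It remains open whether the original scheme converges from initial states far from rest when $\kappa>0$.

\end{document}
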